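# Worst-case sensitivity and non-uniqueness of the best rank-(R, R, R) approximation of third-order tensors

Claude

*Autonomous unpublished manuscript*

First-order perturbation theory for the best low multilinear rank approximation needs a non-degenerate optimum. In this paper we drop that assumption and study two worst-case quantities for real $(I\times I\times I)$-tensors. The first is the largest number $\nu$ of isolated best rank-$(R,R,R)$ approximations. The second is the reciprocal $\kappa$ of the best Hölder exponent valid for all tensors. If $R$ or $I-R$ is a fixed positive integer, both are $2^{\Theta(I)}$. If $R$ and $I-R$ are both proportional to $I$, then $\nu=2^{\Theta(I^2)}$ and $\kappa=2^{I^{2-o(1)}}$. For intermediate ranks our bounds leave a gap. We treat in turn (1) rank-1 approximation of supersymmetric tensors, (2) rank-$(R,R,R)$ approximation of supersymmetric tensors and (3) arbitrary tensors.

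**KEYWORDS:** multilinear algebra; higher-order tensors; rank reduction; perturbation analysis; Hölder exponent; non-uniqueness

## 1. INTRODUCTION

### 1.1. Basic definitions and notation

Unless stated otherwise, tensors are real and of order three. We use script letters for tensors, bold capitals for matrices and italic capitals for vectors and dimensions. The $n$-mode product is $\times_n$, the outer product is $\circ$, the block-diagonal sum is $\oplus$, and $\|\cdot\|$ is the Frobenius norm. A tensor is supersymmetric if no permutation of its indices changes it.

Fix a size $I_1\times I_2\times I_3$ and ranks $1\le R_n\le I_n$. Let $\mathbb M$ be the closed set of tensors whose $n$-ranks are at most $R_n$. The points of $\mathbb M$ nearest to $\mathcal A$ are its best rank-$(R_1,R_2,R_3)$ approximations. We call them *solutions* and denote their set by $S(\mathcal A)$.

For a triple $\pi=(\mathbf P_1,\mathbf P_2,\mathbf P_3)$ of orthogonal projectors of ranks $R_1,R_2,R_3$, put
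$$\mathcal A\cdot\pi=\mathcal A\times_1\mathbf P_1\times_2\mathbf P_2\times_3\mathbf P_3,\qquad g(\pi)=\|\mathcal A\cdot\pi\|^2=\langle\mathcal A,\mathcal A\cdot\pi\rangle .$$
Let $\Sigma(\mathcal A)$ be the set of maximizers of $g$. Every $\mathcal X\in\mathbb M$ satisfies $\mathcal X=\mathcal X\cdot\pi$ for some $\pi$, and then
$$\|\mathcal A-\mathcal X\|^2=\|\mathcal A\|^2-g(\pi)+\|\mathcal X-\mathcal A\cdot\pi\|^2. \tag{1}$$
Hence $S(\mathcal A)=\{\mathcal A\cdot\pi:\pi\in\Sigma(\mathcal A)\}$, and every triple that fixes a solution lies in $\Sigma(\mathcal A)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the tensor and its size unless they are called absolute.

### 1.2. Problem definition

Our starting point is the analysis of De Lathauwer [1]. There the effect of a perturbation $\mathcal A+\epsilon\mathcal B$ is computed to first order from a linear system, provided that system is non-singular. Theorem 1 of Reference [1] concerns non-uniqueness: a supersymmetric $(2\times\cdots\times2)$-tensor of odd order has only a discrete set of best supersymmetric rank-1 approximations. Two questions remain. How far can the solution move if non-singularity is not assumed? And how large can a discrete indeterminacy be in higher dimensions and ranks?

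For size $I\times I\times I$ and ranks $(R,R,R)$, let $\nu(I,R)$ be the largest possible number of isolated points of $S(\mathcal A)$. Let $\kappa(I,R)$ be the infimum of the numbers $k\ge1$ such that every $\mathcal A$ admits a constant $C$ with
$$\operatorname{dist}(\tilde{\mathcal X},S(\mathcal A))\le C\|\mathcal E\|^{1/k}\qquad\text{for all }\|\mathcal E\|\le1,\ \tilde{\mathcal X}\in S(\mathcal A+\mathcal E). \tag{2}$$
The distance is taken to the whole solution set, so jumps between equivalent solutions do not contribute to $\kappa$.

**Theorem 1**

*There is an absolute constant $c>0$ such that, for all $I\ge40$ and $1\le R<I$, with $m=\min(R,I-R)$,*
$$c\,\max\{I,\ m^2\}\ \le\ \log_2\nu(I,R)\ \le\ 11\,mI,$$
$$c\,\max\Big\{I,\ \frac{m^2}{\log_2^2(2m)}\Big\}\ \le\ \log_2\kappa(I,R)\ \le\ 16\,mI .$$

For bounded $m$, both logarithms are thus determined up to a constant factor. For $m$ proportional to $I$, the first is determined up to a constant factor and the second up to a factor $O(\log^2 I)$.

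The first-order theory has been developed further in References [2,3], where finite bounds again require a non-singular Hessian. The best rank-1 approximation is unique for almost every tensor [4]. A generic supersymmetric $(I\times I\times I)$-tensor has $2^I-1$ complex eigenvector classes [5], and all of them can be real [6]. These results count critical points, whereas $\nu$ counts global optima. The global maxima of cubic forms in two and three variables are analyzed in Reference [7]. Particular degenerate optima appear in References [1,8].

The upper bounds in Theorem 1 follow quickly from general results in real algebraic geometry [9,10]. Our contribution is the lower bounds, for which we know of no exponential predecessor at order three. At order four, any non-negative quartic form $q$ can be planted in the rank-1 problem as $\|U\|^4-\eta q(U)$. The classical chain $x_{j+1}=x_j^2$ (see Reference [11]) then gives exponentially small exponents at once. This device is unavailable at order three, since no non-zero cubic form is constant on the sphere. Moreover, the rank-1 problem has only $O(I)$ unknowns, so exponents nearly quadratic in $I$ need a different mechanism.

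Section 2 recalls the situation for matrices. Section 3 contains the upper bounds and three general lemmas. Sections 4 and 5 deal with supersymmetric tensors. Section 6 treats arbitrary tensors and completes the proof of Theorem 1. Section 7 concludes, and one polynomial estimate is deferred to the Appendix.

## 2. THE MATRIX CASE

For matrices, both worst-case quantities equal 1. If $\sigma_R>0$, the best rank-$R$ approximations differ only in the choice of a subspace of fixed dimension within the singular subspace of $\sigma_R$. They therefore form a connected set. The singular subspaces belonging to distinct singular values move by $O(\|\mathbf E\|)$ under a perturbation $\mathbf E$ [12], which gives (2) with $k=1$. If $\sigma_R=0$, the matrix is its own unique approximation and (2) with $k=1$ is immediate.

Coinciding singular values thus cause no loss in the exponent. The effects described below belong to higher-order tensors.

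## 3. THE TENSOR CASE: GENERAL TOOLS

This section applies to all sizes and ranks. We use two published results about a polynomial map $F$ on $\mathbb R^q$ of degree at most $d$.

- On every compact set, $\|F(X)\|\ge c\operatorname{dist}(X,F^{-1}(0))^{d(6d-3)^{q-1}}$ (Reference [9], Corollary 6).
- The set $F^{-1}(0)$ has at most $d(2d-1)^{q-1}$ connected components [10].

**Theorem 2**

*Suppose $q=\sum_n I_n\min(R_n,I_n-R_n)\ge1$. For every $\mathcal A$, the set $S(\mathcal A)$ has at most $6\cdot11^{q-1}$ connected components, and (2) holds with $k=6\cdot33^{q-1}-1$.*

**Proof**

Write $\mathbf P_n=\mathbf U_n\mathbf U_n^{\mathrm T}$ if $R_n\le I_n/2$, and $\mathbf P_n=\mathbf I-\mathbf U_n\mathbf U_n^{\mathrm T}$ otherwise. The matrices $\mathbf U_n$ have $q$ entries in total. Let $F$ consist of $\max g-\langle\mathcal A,\mathcal A\cdot\pi\rangle$ and the entries of $\mathbf U_n^{\mathrm T}\mathbf U_n-\mathbf I$. Its degree is at most 6, and its zero set maps continuously onto $S(\mathcal A)$. This proves the first claim.

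We also obtain $\max g-g(\pi)\ge c\operatorname{dist}(\pi,\Sigma(\mathcal A))^{k+1}$. Let $\tilde\pi$ maximize the function $\tilde g$ associated with $\mathcal A+\mathcal E$, and let $\pi\in\Sigma(\mathcal A)$ be nearest to $\tilde\pi$. Since $\tilde g-g$ has Lipschitz constant $O(\|\mathcal E\|)$,
$$c\|\tilde\pi-\pi\|^{k+1}\le g(\pi)-g(\tilde\pi)\le(\tilde g-g)(\tilde\pi)-(\tilde g-g)(\pi)\le C\|\mathcal E\|\,\|\tilde\pi-\pi\| .$$
Finally, $\|(\mathcal A+\mathcal E)\cdot\tilde\pi-\mathcal A\cdot\pi\|\le\|\mathcal E\|+C\|\tilde\pi-\pi\|$. ■

We call a solution $\mathcal X_0$ *$L$-flat* ($L\ge2$) if it is isolated in $S(\mathcal A)$ and there is an analytic curve $\mathcal X(t)$ in $\mathbb M$ with
$$\mathcal X(0)=\mathcal X_0,\qquad\mathcal X'(0)\ne0,\qquad\|\mathcal A-\mathcal X(t)\|^2=\|\mathcal A-\mathcal X_0\|^2+O(t^L).$$

**Lemma 1**

*If $\mathcal A$ has an $L$-flat solution, there is a tensor $\mathcal B$ such that, for all small $\epsilon>0$ and all $\mathcal X_\epsilon\in S(\mathcal A+\epsilon\mathcal B)$,*
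$$\operatorname{dist}(\mathcal X_\epsilon,S(\mathcal A))\ge c\,\epsilon^{1/(L-1)}. \tag{3}$$
*If $\mathcal A$ and the curve are supersymmetric, so is $\mathcal B$.*

**Proof**

Put $\mathcal Y=\mathcal X_0+\eta\mathcal X'(0)$ with $\eta>0$, and $\mathcal B=\mathcal Y-\mathcal A$. Then $\mathcal X_\epsilon$ minimizes over $\mathbb M$ the function
$$\phi(\mathcal X)=(1-\epsilon)\big(\|\mathcal A-\mathcal X\|^2-\|\mathcal A-\mathcal X_0\|^2\big)+\epsilon\big(\|\mathcal Y-\mathcal X\|^2-\|\mathcal Y-\mathcal X_0\|^2\big).$$
The first bracket is non-negative. The second equals $\|\mathcal X-\mathcal X_0\|^2-2\eta\langle\mathcal X'(0),\mathcal X-\mathcal X_0\rangle$.

From $\phi(\mathcal X_\epsilon)\le0$ we get $\|\mathcal X_\epsilon-\mathcal X_0\|\le2\eta\|\mathcal X'(0)\|$. As $\mathcal X_0$ is isolated, we can fix $\eta$ so small that $\mathcal X_0$ is the point of $S(\mathcal A)$ nearest to $\mathcal X_\epsilon$. For small $t>0$ we have
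$$-C\epsilon\|\mathcal X_\epsilon-\mathcal X_0\|\le\phi(\mathcal X_\epsilon)\le\phi(\mathcal X(t))\le Ct^L-c\epsilon t .$$
Taking $t$ equal to a small multiple of $\epsilon^{1/(L-1)}$ gives (3). ■

An $L$-flat solution therefore forces $k\ge L-1$ in (2).

**Lemma 2**

*Distinct isolated points $\pi_0$ of $\Sigma(\mathcal A)$ give distinct isolated solutions $\mathcal A\cdot\pi_0$. Such a solution is $L$-flat if there is an analytic curve $\pi(t)$ with $\pi(0)=\pi_0$, $\pi'(0)\ne0$ and $g(\pi(t))=g(\pi_0)+O(t^L)$.*

**Proof**

Let $\mathcal X_0=\mathcal A\cdot\pi_0$, and consider a mode with $R_n<I_n$. If the $n$-rank of $\mathcal X_0$ were less than $R_n$, we could rotate the range of $\mathbf P_n$ while keeping the $n$-mode vectors of $\mathcal X_0$ inside it. By (1), $\pi_0$ would not be isolated. So the $n$-rank equals $R_n$ in every such mode.

Each $\mathcal X\in\mathbb M$ near $\mathcal X_0$ is then fixed by exactly one triple, which is a Lipschitz function of $\mathcal X$. Both claims follow, the second with $\mathcal X(t)=\mathcal A\cdot\pi(t)$. ■

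**Lemma 3**

*Appending zero slices to $\mathcal A$ only appends zero slices to its solutions. Furthermore, let $\mathcal T$ have size $K_1\times K_2\times K_3$ and $n$-ranks $K_n$. For large $\lambda$, the solutions of $\lambda\mathcal T\oplus\mathcal A$ for ranks $R_n+K_n$ are exactly the tensors $\lambda\mathcal T\oplus\mathcal X$ with $\mathcal X\in S(\mathcal A)$.*

**Proof**

Setting the appended slices of an approximation to zero does not increase its ranks, and it reduces the error unless they were zero already. This proves the first claim.

For the second, let $\boldsymbol\Pi_n$ project on the first $K_n$ coordinates. Given $\pi$, put $\theta_n=\|(\mathbf I-\mathbf P_n)\boldsymbol\Pi_n\|$ and $\theta=\max_n\theta_n$. We regard $\mathcal T$ and $\mathcal A$ as tensors of the enlarged size.

Since $\mathcal T$ has full $n$-ranks,
$$\|\mathcal T-\mathcal T\cdot\pi\|\ge\max_n\|\mathcal T\times_n(\mathbf I-\mathbf P_n)\|\ge c\theta .$$
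The off-diagonal blocks of $\mathbf P_n$ have norm at most $\theta$, so $|\langle\mathcal T,\mathcal A\cdot\pi\rangle|\le C\theta^3$.

The lower diagonal block of $\mathbf P_n$ has eigenvalues in $[0,1]$ and trace $R_n+\theta_n^2$. It is therefore $1+\theta_n^2/R_n$ times a convex combination of projectors of rank $R_n$. By multilinearity, $\langle\mathcal A,\mathcal A\cdot\pi\rangle\le g_0+C\theta^2$, where $g_0$ is the maximum of $g$ in the original problem.

As $\theta$ is bounded, these estimates combine to
$$\|(\lambda\mathcal T\oplus\mathcal A)\cdot\pi\|^2\le\lambda^2\|\mathcal T\|^2+g_0-(c\lambda^2-C\lambda-C)\theta^2 .$$
The value $\lambda^2\|\mathcal T\|^2+g_0$ is attained. For large $\lambda$, every maximizer thus has $\theta=0$. This means $\mathbf P_n=\mathbf I\oplus\mathbf P_n'$, and the claim follows. ■

## 4. BEST RANK-1 APPROXIMATION OF SUPERSYMMETRIC TENSORS

### 4.1. Derivation

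For supersymmetric $\mathcal A\ne0$, write $\mathcal A(U,V,W)$ for the associated trilinear form and $f(U)=\mathcal A(U,U,U)$ for the cubic form. Let $\lambda$ be the maximum of $f$ on the unit sphere. Approximations are not required to be supersymmetric.

**Theorem 3**

*Let $I\ge5$ and $L=2^{\lceil I/2\rceil}$.*

*(a) Some supersymmetric $(I\times I\times I)$-tensor has exactly $L$ best rank-1 approximations, all supersymmetric.*

*(b) Some supersymmetric $(I\times I\times I)$-tensor has a unique best rank-1 approximation $\lambda\,U_0\circ U_0\circ U_0$, and admits an analytic curve of unit vectors with $U(0)=U_0$, $U'(0)\ne0$ and $f(U(t))=\lambda+O(t^L)$.*

In (b) the solution is $L$-flat along the supersymmetric curve $f(U(t))\,U(t)\circ U(t)\circ U(t)$.

We need three lemmas. The first is a form of the known description of unsymmetric optima [13,14], and we include its proof.

**Lemma 4**

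*If no three maximizers of $f$ on the unit sphere sum to zero, the solutions are exactly the tensors $\lambda\,U\circ U\circ U$ with $U$ a maximizer.*

**Proof**

Scale so that $\lambda=1$. By Banach's theorem [15], the trilinear form also has maximum 1 on unit vectors. The solutions are thus the tensors $U\circ V\circ W$ with unit factors and $\mathcal A(U,V,W)=1$. For such a triple, contracting $\mathcal A$ with two of the vectors gives the third.

Suppose the three vectors are not all parallel, say $U\ne\pm V$. The symmetric matrix $\mathcal A(\cdot,\cdot,W)$ exchanges $U$ and $V$, so it has orthogonal unit eigenvectors with eigenvalues $1$ and $-1$. One of them, $E$, is not parallel to $W$. After changing the sign of $W$ if necessary, $\mathcal A(E,E,W)=1$.

Write $W=\cos\beta\,E+\sin\beta\,F$, with $F$ a unit vector orthogonal to $E$ and $\sin\beta\ne0$. The relations $\mathcal A(E,E,\cdot)=W$ and $\mathcal A(E,W,\cdot)=E$ give
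$$\mathcal A(E,E,E)=\cos\beta,\qquad\mathcal A(E,E,F)=\sin\beta,\qquad\mathcal A(E,F,F)=-\cos\beta .$$
Hence $f(\cos\theta\,E+\sin\theta\,F)=\cos(3\theta-\beta)+b\sin^3\theta$ for some $b$.

At the three angles where $\cos(3\theta-\beta)=1$ we need $b\sin^3\theta\le0$. Their sines include both signs, so $b=0$. These angles then give three maximizers with sum zero, a contradiction. ■

The second lemma turns an inhomogeneous cubic into a cubic form.

**Lemma 5**

*Let $h$ be a polynomial of degree at most 3 on $\mathbb R^N$. Suppose that on the unit sphere $h\ge0$, $\|\nabla h\|^2\le Ch$, and $h$ has exactly one zero. Then some cubic form $f$ on $\mathbb R^{N+1}$ has exactly one maximizer on the unit sphere and satisfies, for some $c>0$,*
$$f\big(\sqrt{1/3},\sqrt{2/3}\,V\big)=\lambda-c\,h(V)\qquad\text{for all unit vectors }V .$$

**Proof**

Let $\tilde h(s,X)=s^3h(X/s)$ and put $f(s,X)=s\|X\|^2-\eta\,\tilde h(\sqrt2\,s,X)$. Parametrize the sphere by $(\sin\varphi,\cos\varphi\,V)$ with $|\varphi|\le\pi/2$. With $\lambda=2/(3\sqrt3)$ and $\sin\varphi_0=\sqrt{1/3}$, we have
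$$\lambda-\sin\varphi\cos^2\varphi\ge c(\varphi-\varphi_0)^2 .$$

Let $\psi(\varphi,V)=\tilde h(\sqrt2\sin\varphi,\cos\varphi\,V)$. Then $\psi(\varphi_0,V)=(2/3)^{3/2}h(V)$. By Euler's identity,
$$|\partial_\varphi\psi(\varphi_0,V)|\le C\big(h(V)+\|\nabla h(V)\|\big)\le C\sqrt{h(V)} .$$
Taylor's formula now gives $\psi\ge c\,h(V)-C(\varphi-\varphi_0)^2$. For small $\eta>0$ it follows that
$$\lambda-f\ge c(\varphi-\varphi_0)^2+c\eta\,h(V),$$
which proves the lemma. ■

The third lemma is a cubic substitute for the quartic $\sum_j(a_{j+1}-a_j^2)^2$. Next to variables $a_j$, which stand for $t^{2^j}$, we use variables $b_j$, which stand for $t^{3\cdot2^j}$. Every exponent from 3 onwards is then the mean of two others, as in Reznick's mediated sets [16]. This allows the quartic terms to cancel.

Fix $k\ge0$. Let $X=(a_0,\dots,a_{k+1},b_0,\dots,b_{k-1})$, put $b_k=0$, and let $Y\in\mathbb R^{2k}$ be $X$ without $a_0$ and $a_1$. Define
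$$\alpha_j=a_{j+1}-a_j^2,\quad\beta_j=b_{j+1}-b_j^2,\quad\gamma_j=b_j-a_ja_{j+1},\quad\delta_j=a_{j+2}-a_jb_j,$$
$$\Phi=a_{k+1}^2+\sum_{j=0}^{k-1}64^{-j}\Big[4(\gamma_j^2-\alpha_j\alpha_{j+1})+(\delta_j^2-\alpha_j\beta_j)\Big]. \tag{4}$$
The quartic terms cancel within each parenthesis, so $\deg\Phi\le3$. Let $\Delta$ be the homogeneous quadratic part of $\Phi$. We collect the residuals in the vector
$$D=(\alpha_0,\gamma_0,\dots,\gamma_{k-1},\delta_0,\dots,\delta_{k-1},a_{k+1}).$$

**Lemma 6**

*For all $X$ we have $\Delta\ge c\|Y\|^2-32a_1^2$. For $X$ near the origin,*
$$\Phi\ge c\|D\|^2-33\alpha_0^2,\qquad|\Delta|\le C\|X\|\,\|D\|,\qquad\|\nabla\Phi\|\le C\|D\| .$$

The proof is in the Appendix.

**Proof of Theorem 3**

By appending zero slices we may assume $I=2k+5$, so that $L=2^{k+3}$.

*Part (a).* Put $J=k+2$. For $z_1,\dots,z_J\in\mathbb C$ and $z_{J+1}\in\mathbb R$, let
$$f=\operatorname{Re}(z_1^2\bar z_2)+\eta\sum_{j=2}^{J}\operatorname{Re}(z_j^2\bar z_{j+1}).$$
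Write $z_j=r_je^{\mathrm i\theta_j}$ with $r_j\ge0$. Then $f\le f_\eta:=r_1^2r_2+\eta\sum_{j=2}^Jr_j^2r_{j+1}$, with equality when all phases vanish.

On the unit sphere of $\mathbb R^{J+1}$, the only non-negative maximizer of $f_0$ is $(\sqrt{2/3},\sqrt{1/3},0,\dots,0)$, and it is a non-degenerate critical point. For $\eta>0$, taking absolute values does not decrease $f_\eta$. Hence for small $\eta>0$ the function $f_\eta$ has exactly one non-negative maximizer, and there $r_1,r_2>0$. The Lagrange equations give $3f_\eta r_{j+1}\ge\eta r_j^2$ for $j\ge2$, so all $r_j$ are positive.

The maximizers of $f$ are therefore the points with these moduli and with $\theta_{j+1}=2\theta_j$ modulo $2\pi$. Since $z_{J+1}$ is real, $e^{\mathrm i\theta_1}$ ranges over the $L$th roots of unity. No three of these sum to zero, because 3 does not divide $L$. Lemma 4 gives (a).

*Part (b).* We construct a cubic polynomial on an ellipsoid in the $2k+4$ real variables $z,w\in\mathbb C$ and $Y$. For small $\mu>0$ put
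$$a_0=\mu(1-\operatorname{Re}z),\qquad a_1=\tfrac12\mu^2(3-4\operatorname{Re}z+\operatorname{Re}w),\qquad\rho=w-z^2,\qquad\sigma=1-|z|^2 .$$
Then $\alpha_0=\frac12\mu^2(\sigma+\operatorname{Re}\rho)$. Until $\mu$ is fixed below, all constants are independent of it. Consider the quadric
$$|z|^2-1+\tfrac1{50}(|w|^2-1)+\mu^{-2}\Delta=0. \tag{5}$$
By Lemma 6,
$$\mu^{-2}\Delta\ge c\mu^{-2}\|Y\|^2-C\mu^2(1+|z|^2+|w|^2).$$
For small $\mu$, the left-hand side of (5) thus has a positive definite quadratic part. It is also negative at the origin. So (5) is an ellipsoid, on which
$$|z|^2\le2,\qquad|w|\le10,\qquad\|X\|\le C\mu .$$
In particular, all estimates of Lemma 6 hold there.

Equation (5) can be rewritten as
$$\sigma\Big(1+\frac{1+|z|^2}{50}\Big)=\frac{|w|^2-|z|^4}{50}+\mu^{-2}\Delta .$$
Since $\big||w|^2-|z|^4\big|\le12|\rho|$, we get $|\sigma|\le\frac14|\rho|+C\mu^{-1}\|D\|$. Hence
$$\sigma^2\le\tfrac18|\rho|^2+C_1\mu^{-2}\|D\|^2. \tag{6}$$

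Now define
$$h=|\rho|^2-\sigma^2+C_2\mu^{-2}\Phi,\qquad C_2=(2C_1+1)/c,$$
with $c$ from Lemma 6. The terms $|z|^4$ cancel, so $\deg h\le3$. Write $-\sigma^2=\sigma^2-2\sigma^2$ and apply (6) and Lemma 6. On the ellipsoid this gives
$$h\ge\tfrac34|\rho|^2+\sigma^2+\mu^{-2}\|D\|^2-33C_2\mu^{-2}\alpha_0^2 .$$
As $\alpha_0^2\le\frac12\mu^4(|\rho|^2+\sigma^2)$, we can fix $\mu$ so small that
$$h\ge\tfrac12(|\rho|^2+\sigma^2)+\|D\|^2. \tag{7}$$
It follows that $\|\nabla h\|^2\le Ch$ on the ellipsoid.

By (7), a zero of $h$ on the ellipsoid has $|z|=1$, $w=z^2$, $a_j=a_0^{2^j}$, $b_j=a_0^{3\cdot2^j}$ for $j<k$, and $a_{k+1}=0$. Thus $a_0=0$, and the only zero is $z=w=1$, $Y=0$. This point does satisfy (5).

Consider the curve
$$z=e^{\mathrm it},\qquad w=z^2,\qquad a_j=a_0^{2^j}\ \ (j\le k+1),\qquad b_j=a_0^{3\cdot2^j}\ \ (j<k).$$
It passes through the zero with non-zero velocity. Along it, $\Phi$ and $\Delta$ are constant multiples of $a_{k+1}^2=a_0^{2^{k+2}}$. Since $a_0=O(t^2)$, both $h$ and the left-hand side of (5) are $O(t^L)$. Radial projection onto the ellipsoid from its centre moves the curve by $O(t^L)$. The projected curve is analytic, has the same initial point and velocity, and still satisfies $h=O(t^L)$.

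An affine change of variables maps the ellipsoid to the unit sphere and preserves these properties. Lemmas 5 and 4 now give (b). ■

### 4.2. Interpretation

**Example 1**

In Example 10 of Reference [1], the cubic form on the circle has derivative $-1.5\sin^3\alpha$. Its solution is unique and 4-flat, so Lemma 1 excludes every exponent above $1/3$. For $I=20$, Theorem 3 gives a unique solution for which every exponent above $1/1023$ is excluded. □

A unique solution always depends continuously on the data. Theorem 3 shows how little this continuity guarantees quantitatively. The statement is asymptotic, since the constant in (3) and the admissible range of $\epsilon$ depend on the tensor.

## 5. BEST RANK-(R, R, R) APPROXIMATION OF SUPERSYMMETRIC TENSORS

**Theorem 4**

*Let $1\le R\le I-4$ and $L=2^{\lceil(I-R+1)/2\rceil}$. Some supersymmetric $(I\times I\times I)$-tensor has exactly $L$ best rank-$(R,R,R)$ approximations, all supersymmetric. Another has a unique best approximation, which is supersymmetric and $L$-flat, and satisfies (3) for a supersymmetric $\mathcal B$.*

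**Proof**

Take the tensors of Theorem 3 in dimension $I-R+1$. If $R>1$, apply Lemma 3 with $\mathcal T$ the diagonal tensor of dimension $R-1$ with unit diagonal. The last claim follows from Lemma 1. ■

The proof of Lemma 1 is unchanged if $\mathbb M$ is replaced by its supersymmetric part. Theorem 4 therefore also holds when the approximations are constrained to be supersymmetric, as they are in Reference [1].

## 6. BEST RANK-(R, R, R) APPROXIMATION OF ARBITRARY TENSORS

The examples in this section have size $N\times N\times K$ and ranks $(r,r,K)$. They can be transferred to size $I\times I\times I$ and ranks $(R,R,R)$ whenever
$$R\ge4,\qquad r\le R/2,\qquad K\le R/2,\qquad N-r\le I-R. \tag{8}$$
Indeed, each of the numbers $R-r$, $R-r$, $R-K$ is then at most the product of the other two. A generic tensor $\mathcal T$ of that size has full $n$-ranks, and Lemma 3 applies. The transfer preserves flatness and the number of isolated solutions.

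### 6.1. Ranks close to the dimension

**Theorem 5**

*Let $20\le R<I$, $J=\lfloor R/4\rfloor$ and $L=2^{\lceil J/2\rceil}$. Some $(I\times I\times I)$-tensor has exactly $L$ best rank-$(R,R,R)$ approximations. Another has a unique best approximation, which is $L$-flat.*

**Proof**

Let $\mathcal C$ be either tensor of Theorem 3 in dimension $J$, with slices $\mathbf C_j$. Scale it so that $\mathbf I-\sum_j\mathbf C_j^2$ has a symmetric square root $\mathbf N$. Let $\mathcal A$ have the $J+3$ slices
$$\begin{pmatrix}\mathbf C_j&\mathbf 0\\\mathbf 0&\mathbf 0\end{pmatrix}\ (1\le j\le J),\qquad\begin{pmatrix}\mathbf 0&\mathbf N\\\mathbf 0&\mathbf 0\end{pmatrix},\qquad\begin{pmatrix}\mathbf 0&\mathbf 0\\\mathbf N&\mathbf 0\end{pmatrix},\qquad\begin{pmatrix}\mathbf 0&\mathbf 0\\\mathbf 0&2\mathbf I\end{pmatrix},$$
and take ranks $(2J-1,2J-1,J+3)$.

Write $\mathbf P_1=\mathbf I-UU^{\mathrm T}$ and $\mathbf P_2=\mathbf I-VV^{\mathrm T}$, with unit vectors $U=(U_1,U_2)$ and $V=(V_1,V_2)$. Summing over the slices $\mathbf A_j$, we have
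$$g=\|\mathcal A\|^2-\sum_j\|\mathbf A_j^{\mathrm T}U\|^2-\sum_j\|\mathbf A_jV\|^2+\sum_j(U^{\mathrm T}\mathbf A_jV)^2 .$$
The first sum equals $1+3\|U_2\|^2+\|\mathbf NU_2\|^2$, and the second is the same expression in $V$. The third is at most
$$\|\mathcal C(U_1,V_1,\cdot)\|^2+\|\mathbf NU_2\|^2+\|\mathbf NV_2\|^2+2\|U_2\|^2+2\|V_2\|^2 .$$
Hence
$$g\le\|\mathcal A\|^2-2+\|\mathcal C(U_1,V_1,\cdot)\|^2-\|U_2\|^2-\|V_2\|^2,$$
with equality when $U_2=V_2=0$. So $\Sigma(\mathcal A)$ is in bijection with the set of best rank-1 approximations of $\mathcal C$.

For the curve of Theorem 3(b), we have $f(U(t))^2\le\|\mathcal C(U(t),U(t),\cdot)\|^2\le\lambda^2$. Taking $U_1=V_1=U(t)$ thus keeps $g$ within $O(t^L)$ of its maximum. Lemma 2 and (8) complete the proof. ■

### 6.2. Systems of subspace inclusions

Let $\mathbb E_1,\dots,\mathbb E_s$ be Euclidean spaces, and let $\mathbf M_l:\mathbb E_{i_l}\to\mathbb E_{j_l}$ ($1\le l\le K-2$) be linear maps. We seek subspaces $\mathbb U_i\subseteq\mathbb E_i$ with
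$$\dim\mathbb U_i=r_i,\qquad\mathbf M_l\mathbb U_{i_l}\subseteq\mathbb U_{j_l}\quad\text{for all }l. \tag{9}$$
The solution set of (9) is known as a quiver Grassmannian. The idea of encoding polynomial equations in such sets is taken from Reineke [17]. Here we need encodings of very small size.

The *defect* of a tuple of subspaces of dimensions $r_i$, with projectors $\mathbf Q_i$, is $\sum_l\|(\mathbf I-\mathbf Q_{j_l})\mathbf M_l\mathbf Q_{i_l}\|^2$. Put $N=\sum_i\dim\mathbb E_i$ and $r=\sum_ir_i$, and assume $0<r<N$.

**Lemma 7**

*Suppose (9) is solvable. There is an $(N\times N\times K)$-tensor for which distinct isolated solutions of (9) give distinct isolated best rank-$(r,r,K)$ approximations. Such an approximation is $L$-flat if an analytic curve of tuples passes through the solution with non-zero velocity and has defect $O(t^L)$.*

**Proof**

Extend the maps $\mathbf M_l$ by zero to $\bigoplus_i\mathbb E_i$. Let $\mathbf M_{K-1}=\mathbf I$, and let $\mathbf M_K$ act on $\mathbb E_i$ as multiplication by the integer $i$. The matrix $\mathbf G=\sum_l\mathbf M_l^{\mathrm T}\mathbf M_l$ is positive definite. Take the slices $\mathbf A_l=\mathbf M_l\mathbf G^{-1/2}$. Since $\sum_l\mathbf A_l^{\mathrm T}\mathbf A_l=\mathbf I$,
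$$g(\pi)=r-\sum_l\|(\mathbf I-\mathbf P_1)\mathbf A_l\mathbf P_2\|^2. \tag{10}$$

Let $\mathbb V$ be the range of $\mathbf P_1$ and $\mathbb U$ the range of $\mathbf G^{-1/2}\mathbf P_2$. Then $g=r$ exactly when $\mathbf M_l\mathbb U\subseteq\mathbb V$ for all $l$. The last two maps force $\mathbb V=\mathbb U=\bigoplus_i(\mathbb U\cap\mathbb E_i)$.

The dimensions of these summands are upper semicontinuous and have constant sum, so they are locally constant. The solution set of (9) is therefore homeomorphic to an open and closed subset of $\Sigma(\mathcal A)$.

Along a curve of tuples, choose $\mathbb V=\mathbb U=\bigoplus_i\mathbb U_i(t)$. The sum in (10) is then at most a constant times the defect. Lemma 2 gives both claims. ■

### 6.3. Many isolated solutions

We use Vakil's theorem [18] (Proposition 2.4 and Section 4.2 of the arXiv version). For every Schubert problem on a Grassmannian, there is a Zariski-dense set of real flags for which all complex solutions are real and distinct. The other facts on Schubert calculus and representations used below can be found in Reference [19].

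**Theorem 6**

*For every integer $a\ge1$, some $(530a\times530a\times34)$-tensor has at least $2^{a^2}$ isolated best rank-$(34a,34a,34)$ approximations.*

**Proof**

Take 32 subspaces $\mathbb F_l\subset\mathbb R^{18a}$ of dimension $16a$. We look for subspaces $\mathbb U$ of dimension $2a$ with $\dim(\mathbb U\cap\mathbb F_l)\ge a$ for all $l$. Each condition is the Schubert condition of an $a\times a$ square and has codimension $a^2$. The Grassmannian has dimension $32a^2$, so for generic $\mathbb F_l$ there is a finite number $Q$ of complex solutions. Generically all the intersections have dimension exactly $a$, since a larger intersection has larger codimension. By Vakil's theorem we can choose such generic $\mathbb F_l$ with all $Q$ solutions real.

Now form (9) with the space $\mathbb R^{18a}$ and subspace dimension $2a$, the spaces $\mathbb F_l$ and subspace dimensions $a$, and the 32 inclusion maps. This system has exactly $Q$ solutions. By Lemma 7 it remains to show that $Q\ge2^{a^2}$.

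Let $\mathbb W$ be the irreducible representation of $GL_{2a}$ belonging to the $a\times a$ square. Then $Q$ is the multiplicity of $\det^{16a}$ in $\mathbb W^{\otimes32}$. Since $\mathbb W\cong\mathbb W^*\otimes\det^a$, we have $Q=\sum_\chi m_\chi^2$, where $m_\chi$ are the multiplicities of the irreducible constituents of $\mathbb W^{\otimes16}$.

These constituents belong to partitions of $16a^2$. If $d_\chi$ are their dimensions, the Cauchy decomposition gives
$$\sum_\chi d_\chi^2\le\dim\operatorname{Sym}^{16a^2}(\mathbb C^{2a}\otimes\mathbb C^{2a})\le\binom{20a^2}{4a^2}\le(5e)^{4a^2}.$$
Weyl's dimension formula gives
$$\dim\mathbb W=\prod_{1\le i\le a<j\le2a}\frac{a+j-i}{j-i}\ge(3/2)^{a^2}.$$
By the Cauchy–Schwarz inequality, $(\dim\mathbb W)^{32}=(\sum_\chi m_\chi d_\chi)^2\le Q\,(5e)^{4a^2}$. As $(3/2)^{32}>2(5e)^4$, the claim follows. ■

### 6.4. Very flat solutions

We now make a single product of matrices of size $O(J)$ carry out $J^2$ consecutive squarings. The index pattern is the one behind Strassen's degeneration of matrix multiplication to independent scalar products [20].

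**Theorem 7**

*For every $J\ge2$ there are $r<N=O(J\log J)$, $K=O(\log J)$ and an $(N\times N\times K)$-tensor with a $2^{J^2+1}$-flat best rank-$(r,r,K)$ approximation. The implied constants are absolute.*

**Proof**

*The equation.* Let $\mathbf Z=(z_{ij})$, $0\le i,j<J$, with entries outside this range read as zero. Define $\mathbf X\in\mathbb R^{J\times(2J-1)}$ and $\mathbf Y\in\mathbb R^{(2J-1)\times J}$ by
$$x_{il}=z_{i,\,l+i-J+1},\qquad y_{lj}=z_{j+J-1-l,\,j}\qquad(0\le l\le2J-2).$$
Then
$$(\mathbf X\mathbf Y)_{ij}=\sum_sz_{i,j+s}\,z_{i-s,j}.$$
Number the entries of $\mathbf Z$ row by row as $\zeta_0,\dots,\zeta_{J^2-1}$, and put $\zeta_{J^2}=0$. Let $\mathbf Z^+$ be obtained by replacing each $\zeta_\tau$ by $\zeta_{\tau+1}$. We consider the equation $\mathbf X\mathbf Y=\mathbf Z^+$.

For $s>0$ the entry $z_{i,j+s}$ comes after $z_{ij}$, and for $s<0$ the entry $z_{i-s,j}$ does. The equation therefore reads
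$$\zeta_{\tau+1}=\zeta_\tau^2+\omega_\tau\qquad(0\le\tau<J^2), \tag{11}$$
where $\omega_\tau$ is a sum of products of two entries, at least one of which has index greater than $\tau$. The only solution is $\mathbf Z=\mathbf 0$, since a last non-zero entry would violate its own equation.

*The curve.* By the implicit function theorem, the first $J^2-1$ equations of (11) define an analytic curve through zero with $\zeta_0=t$. Let $o_\tau$ be the least order of vanishing among $\zeta_\tau(t),\zeta_{\tau+1}(t),\dots$. Then $o_0=1$. For $\tau\le J^2-2$, the equations with indices $\tau,\dots,J^2-2$ give
$$o_{\tau+1}\ge\min(2o_\tau,\ 1+o_{\tau+1}).$$
Hence $o_{\tau+1}\ge2o_\tau$. The residual of the last equation is thus $\zeta_{J^2-1}^2=O(t^{2^{J^2}})$.

*Encoding by inclusions.* Represent each unknown matrix $\mathbf H$ by its graph $\{(V,\mathbf HV)\}$. Graphs form an open chart of the Grassmannian. The map $(V,V')\mapsto(\mathbf AV+\mathbf BV',\mathbf DV')$ sends the graph of $\mathbf H_1$ into the graph of $\mathbf H_2$ exactly when
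$$\mathbf H_2(\mathbf A+\mathbf B\mathbf H_1)=\mathbf D\mathbf H_1. \tag{12}$$
Its contribution to the defect is at most the squared norm of the residual of (12).

Equations (12) with $\mathbf B=\mathbf 0$ can define a new unknown as $\mathbf D\mathbf H$ or as $\mathbf H\mathbf A$. Two such equations define a vertical stack $\mathbf H$ of two unknowns, through $\mathbf H_1=(\mathbf I\ \ \mathbf 0)\mathbf H$ and $\mathbf H_2=(\mathbf 0\ \ \mathbf I)\mathbf H$. Their sum is then $(\mathbf I\ \ \mathbf I)\mathbf H$. Consequently each operation
$$\mathbf H\mapsto\mathbf D_1\mathbf H\mathbf A_1+\mathbf D_2\mathbf H\mathbf A_2 \tag{13}$$
costs a bounded number of new unknowns and equations.

The matrix $\mathbf X$ is obtained by appending zero columns to $\mathbf Z$ and shifting row $i$ to the right by $J-1-i$ places. We do this one binary digit at a time. At stage $b$, the rows whose shift has digit $b$ equal to 1 move by $2^b$ places and the others stay. This is an operation (13), with $\mathbf D_1$ and $\mathbf D_2$ complementary diagonal projectors.

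Likewise, $\mathbf Y$ is obtained in $O(\log J)$ operations by reversing the order of the rows, appending zero rows and shifting column $j$ down by $j$ places. One operation (13) produces $\mathbf Z^+$: its first term shifts the columns to the left, and its second supplies the last column. Finally, $\mathbf X\mathbf Y=\mathbf Z^+$ is Equation (12) with $\mathbf A=\mathbf 0$, $\mathbf H_2=\mathbf X$, and $\mathbf H_1$ the stack of $\mathbf Y$ and $\mathbf Z^+$.

In total we have $O(\log J)$ equations in $O(\log J)$ unknown matrices, each with at most $4J$ rows and $2J$ columns. The linear equations determine all auxiliary unknowns from $\mathbf Z$. The zero solution is therefore an isolated solution of the associated system (9). Along the curve only the final matrix equation has a residual, so the defect is $O(t^{2^{J^2+1}})$. Lemma 7 completes the proof. ■

In contrast to Theorems 3–5, we do not claim here that the flat solution is the only one.

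### 6.5. Proof of Theorem 1

The upper bounds follow from Theorem 2 with $q=3mI$, since $3\log_211<11$ and $3\log_233<16$.

Let $I\ge40$. If $R\le I/2$, Theorem 4 applies with $L\ge2^{I/4}$. If $R>I/2$, Theorem 5 applies with $L\ge2^{\lfloor I/8\rfloor/2}$. In both cases $\nu\ge L$, and $\kappa\ge L-1$ by Lemma 1. This gives the lower bounds $cI$. After reducing $c$, these also cover all $m$ below any given absolute constant.

For larger $m$, Theorem 6 with $a=\lfloor m/496\rfloor$ satisfies (8) and gives $\log_2\nu\ge a^2$. Theorem 7 with $J=\lfloor c'm/\log_2(2m)\rfloor$ satisfies (8) for a small absolute constant $c'$. With Lemma 1 it gives $\log_2\kappa\ge J^2$. ■

## 7. CONCLUSION

We have bounded the sensitivity and the discrete non-uniqueness of the best rank-$(R,R,R)$ approximation without assuming non-degeneracy. For matrices, both worst-case quantities equal 1. For third-order tensors they grow at least exponentially in $I$ for every $1\le R<I$. For fixed $R$, this growth already occurs among supersymmetric tensors, and it has the correct order in the exponent. When $R$ and $I-R$ are both proportional to $I$, we have $\nu=2^{\Theta(I^2)}$ and $\kappa=2^{I^{2-o(1)}}$.

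Two questions remain open. We do not know whether the logarithmic factor in the bound for $\kappa$ can be removed. Nor do we know whether the order $mI$ is attained when $m\to\infty$ and $m/I\to0$.

## APPENDIX

Here we prove Lemma 6. For real $u_0,\dots,u_{k-1}$ and $v_{-1},\dots,v_{k-1}$, with $u_k=0$, define
$$H(u;v)=\sum_{j=0}^{k-1}64^{-j}\big(4u_j^2-4v_{j-1}v_j+v_j^2-v_{j-1}u_{j+1}\big).$$
We have
$$4|v_{j-1}v_j|\le16v_{j-1}^2+\tfrac14v_j^2,\qquad|v_{j-1}u_{j+1}|\le16v_{j-1}^2+\tfrac1{64}u_{j+1}^2 .$$
Substituting these bounds and collecting terms gives
$$H(u;v)\ge\sum_{j=0}^{k-1}64^{-j}\big(3u_j^2+\tfrac14v_j^2\big)-32v_{-1}^2. \tag{14}$$
By (4), $\Delta=a_{k+1}^2+H(u;v)$ with $u_j=b_j$ and $v_j=a_{j+2}$. The first claim of the lemma follows from (14).

For $0\le j<k$, direct expansion gives
$$\alpha_{j+1}=\delta_j+a_j\gamma_j-a_{j+1}\alpha_j,\qquad\beta_j=\gamma_{j+1}+a_{j+1}\delta_j-b_j\gamma_j .$$
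Note that $\gamma_k=-a_ka_{k+1}=O(\|X\|\|D\|)$. By induction on $j$, near the origin we obtain
$$\alpha_{j+1}=\delta_j+O(\|X\|\|D\|),\qquad\beta_j=\gamma_{j+1}+O(\|X\|\|D\|).$$
Every term of (4) is thus a product of two polynomials that are $O(\|D\|)$, so $\|\nabla\Phi\|\le C\|D\|$.

Taking $u_j=\gamma_j$ and $v_j=\delta_j$ for $0\le j<k$, and $v_{-1}=\alpha_0$, we also obtain
$$\Phi=a_{k+1}^2+H(u;v)+O(\|X\|\|D\|^2).$$
By (14), $\Phi+33\alpha_0^2\ge(c-C\|X\|)\|D\|^2$. For small $X$ this is the required lower bound.

Finally, the identities
$$b_j^2-a_{j+1}a_{j+2}=b_j\gamma_j-a_{j+1}\delta_j,\qquad a_{j+2}^2-a_{j+1}b_{j+1}=a_{j+2}\alpha_{j+1}-a_{j+1}\gamma_{j+1},$$
together with $a_{k+1}^2\le\|X\|\|D\|$, show that $|\Delta|\le C\|X\|\|D\|$. ■
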